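# A Short Proof of Duality in Generalized Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Jawanpuria, Nath and Ramakrishnan (2015, Theorem 3), the simplex-constrained dual of generalized Hierarchical Kernel Learning with an $\ell_1/\ell_\rho$ regularizer. The existing proof expands the square of the regularizer, dualizes the resulting support vector machine (SVM), and then performs five further min-max interchanges. We expand the $\rho$-th power instead, and the SVM dualization then yields the required formula directly. The proof rests on Hölder's inequality and the existence of subgradients. It covers every $\rho\in(1,2]$, both multi-task regularizers, singular Gram matrices and vanishing weights.

**Keywords:** hierarchical kernel learning, multiple kernel learning, mixed-norm regularization, convex duality, Hölder's inequality

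## 1. Introduction

Hierarchical Kernel Learning (HKL) (Bach, 2008) selects a few kernels from a large family indexed by a directed acyclic graph (DAG). Jawanpuria et al. (2015), henceforth JNR, replaced its $\ell_1/\ell_2$ regularizer by an $\ell_1/\ell_\rho$ regularizer and allowed several tasks to be learnt together. Their formulation is called gHKL$_{\rm MT}$, and its single-task case is called gHKL. Their central result states that three problems have the same optimal value: the primal, a partial dual with two families of weights $(\gamma,\lambda)$, and a specialized dual with one vector $\eta$ in a simplex. Their algorithm solves the last of these.

JNR reach the specialized dual through the partial dual, and most of their proof is spent on eliminating $\lambda$. The key observation of this paper is that $\lambda$ need not be introduced at all. Its purpose is to make the inner $\ell_\rho$-norms quadratic, so that overlapping groups can be added up node by node. However, the $\rho$-th powers of these norms already add up node by node. Reweighting the outer $\ell_1$-norm at exponent $\rho$ therefore turns the regularizer into a single weighted $\ell_\rho$-norm, whose dual norm is explicit. The same computation at exponent $2$ gives the partial dual, so neither dual has to be transformed into the other.

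Section 2 reviews the existing proof and the earlier ideas that we use. Section 3 states the theorem and the two lemmas from which it follows. Section 4 shows that JNR's stopping rule can also be justified without the discarded steps, and Section 5 concludes. Complete proofs are given in Appendix A, and no result of JNR is assumed.

## 2. Related Works

This section credits the standard ingredients of our argument and describes the proof that it replaces.

### 2.1 Variational Forms in Multiple Kernel Learning

Writing a squared norm as a minimum of weighted quadratics is a basic tool in Multiple Kernel Learning (Micchelli and Pontil, 2005; Rakotomamonjy et al., 2008). Bach (2008, 2009) applied it to the hierarchical norm and collected the terms by ancestors. For $\rho=2$, our argument reduces to his. For other mixed norms, it is usual to keep the form quadratic by adding a layer of weights for each level of the norm (Szafranski et al., 2010; JNR; Song et al., 2026).

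Non-quadratic forms are also known. Obozinski and Bach (2012, Section 5) use terms of the type $|x|^p/\eta^{p-1}$ to describe norms that relax combinatorial penalties. Kloft et al. (2010) dualize non-overlapping block norms directly through the conjugate exponent. None of these devices is new here. Our contribution is to show that, combined at the exponent $p=\rho$, they remove the difficult part of JNR's proof.

### 2.2 The Existing Derivation of the gHKL Dual

The $\ell_1/\ell_\rho$ hierarchical regularizer was used for rule ensembles by Jawanpuria et al. (2011) and Nair et al. (2012). A simplex dual of the same form appears in Jawanpuria and Nath (2012). We know of no proof of the theorem simpler than that of JNR (Appendix A.5). After a quadratic variational form and an SVM dualization, that proof has five steps:

1. It changes variables to $\beta_{vw}=\gamma_v\lambda_{vw}$ to obtain convexity, and applies Sion's minimax theorem (their Lemma 12).
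2. It trades $\gamma$ for a $|\mathcal V|\times|\mathcal V|$ array $\kappa$ by a second interchange (their Proposition 11).
3. It applies Sion's theorem again and eliminates $\lambda$.
4. It dualizes once more, obtaining $\eta$ as a Lagrange multiplier, and eliminates $\kappa$ (their Lemma 10).
5. It interchanges $\eta$ with the SVM variables (their Lemma 9).

Our proof keeps the two opening steps, with a general exponent, and needs none of these five.

## 3. Generalized Hierarchical Kernel Learning

We first set up the primal problem and then present its two duals. Taking one task and $B=1$ below gives gHKL.

### 3.1 gHKL$_{\rm MT}$ Primal Formulation

Let $\mathcal V$ be the vertex set of a finite DAG. Write $D(v)$ and $A(v)$ for the descendants and ancestors of $v$, both including $v$. Thus $w\in D(v)$ if and only if $v\in A(w)$. Each node $v$ has a weight $d_v\ge0$ and a positive semi-definite kernel $k_v$ with feature map $\phi_v$ into a Hilbert space $\mathcal H_v$.

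There are $T$ tasks, with examples $(\mathbf x_{ti},y_{ti})$, $i=1,\dots,m$, and labels $y_{ti}\in\{-1,1\}$. Task $t$ predicts with $F_t(\mathbf x)=\sum_w\langle f_{tw},\phi_w(\mathbf x)\rangle-b_t$. The block $f_w=(f_{1w},\dots,f_{Tw})$ is measured by one of two norms, both denoted $Q_w$ by JNR:

$$
\|f_w\|^2=\sum_t\|f_{tw}\|^2
\qquad\text{or}\qquad
\|f_w\|^2=\mu\|\bar f_w\|^2+\sum_t\|f_{tw}-\bar f_w\|^2, \tag{1}
$$

where $\mu>0$ and $\bar f_w=\frac1{T+\mu}\sum_t f_{tw}$. Given $C>0$ and $\rho\in(1,2]$, the primal problem is

$$
\min_{f,b}\ \tfrac12\Omega(f)^2+L(f,b), \tag{2}
$$

where

$$
\Omega(f)=\sum_{v\in\mathcal V}d_v\Big(\sum_{w\in D(v)}\|f_w\|^\rho\Big)^{1/\rho},
\qquad
L(f,b)=C\sum_{t,i}\big(1-y_{ti}F_t(\mathbf x_{ti})\big)_+ .
$$

Let $B=I$ for the first norm in (1), and $B=I+\mathbf 1\mathbf 1^\top/\mu$ for the second. Let $H_w$ be the $mT\times mT$ matrix with entries $k_w(\mathbf x_{ti},\mathbf x_{t'j})B_{tt'}$. We use only one standard property of (1), verified in Appendix A.3. Each norm comes from an inner product for which there are vectors $\Phi_{w,ti}$, with Gram matrix $H_w$, satisfying

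$$
F_t(\mathbf x_{ti})=\sum_{w}\langle f_w,\Phi_{w,ti}\rangle-b_t. \tag{3}
$$

### 3.2 gHKL$_{\rm MT}$ Dual Formulation

Put $\hat\rho=\frac{\rho}{2-\rho}$, with $\hat\rho=\infty$ for $\rho=2$. Its conjugate exponent is $\bar\rho=\frac{\rho}{2(\rho-1)}$. Define

$$
\Delta=\Big\{\eta\in\mathbb R_+^{\mathcal V}:\sum_v\eta_v\le1\Big\},
\qquad
\Lambda=\Big\{(\lambda_v)_{v\in\mathcal V}:\lambda_v\in\mathbb R_+^{D(v)},\ \|\lambda_v\|_{\hat\rho}\le1\Big\},
$$

$$
\zeta_w(\eta)=\Big(\sum_{v\in A(w)}d_v^\rho\eta_v^{1-\rho}\Big)^{\frac1{1-\rho}},
\qquad
\delta_w(\gamma,\lambda)=\Big(\sum_{v\in A(w)}\frac{d_v^2}{\gamma_v\lambda_{vw}}\Big)^{-1}.
$$

Non-negative expressions are evaluated in $[0,\infty]$, with $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0/0=0$.

The first lemma writes the regularizer as a minimum of weighted norms in two ways. Identity (5) is JNR's Lemma 1, which we prove again. Identity (4) is the one that shortens the proof.

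**Lemma 1** *For every $f$,*

$$
\Omega(f)^\rho=\min_{\eta\in\Delta}\ \sum_w\zeta_w(\eta)^{1-\rho}\|f_w\|^\rho, \tag{4}
$$

$$
\Omega(f)^2=\min_{\gamma\in\Delta,\ \lambda\in\Lambda}\ \sum_w\delta_w(\gamma,\lambda)^{-1}\|f_w\|^2. \tag{5}
$$

See Appendix A.2 for the proof.

The second lemma is the usual SVM dual, computed for a weighted $\ell_p$-norm. Let $\mathbf Y$ be the diagonal matrix of labels, and put

$$
S=\Big\{\alpha\in[0,C]^{mT}:\sum_i y_{ti}\alpha_{ti}=0\ \ \forall t\Big\},
\qquad
M_w(\alpha)=\alpha^\top\mathbf YH_w\mathbf Y\alpha .
$$

**Lemma 2** *Let $1<p<\infty$, $q=\frac p{p-1}$ and $c\in[0,\infty]^{\mathcal V}$. Then*

$$
\inf_{f,b}\ \frac12\Big(\sum_wc_w\|f_w\|^p\Big)^{2/p}+L(f,b)
=\max_{\alpha\in S}\ \mathbf 1^\top\alpha-\frac12\Big(\sum_wc_w^{1-q}M_w(\alpha)^{q/2}\Big)^{2/q}. \tag{6}
$$

*The right-hand problem is the Lagrange dual of the left-hand one. Its objective is concave and its maximum is attained.*

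See Appendix A.4 for the proof. We can now state the main theorem. Problems (2), (7) and (8) here are JNR's problems (6), (10) and (12), respectively.

**Theorem 3 (JNR, Theorem 3)** *The primal problem (2), the partial dual*

$$
\min_{\gamma\in\Delta}\ \min_{\lambda\in\Lambda}\ \max_{\alpha\in S}\ \mathbf 1^\top\alpha-\frac12\sum_w\delta_w(\gamma,\lambda)M_w(\alpha), \tag{7}
$$

*and the specialized dual*

$$
\min_{\eta\in\Delta}\ g(\eta) \tag{8}
$$

*have the same optimal value, and all three minima are attained. Here $g(\eta)$ is the value of the convex problem*

$$
\max_{\alpha\in S}\ \mathbf 1^\top\alpha-\frac12\Big(\sum_w\zeta_w(\eta)M_w(\alpha)^{\bar\rho}\Big)^{1/\bar\rho}. \tag{9}
$$

To obtain (8), substitute (4) into (2) and apply Lemma 2 with $p=\rho$. To obtain (7), substitute (5) and take $p=2$. Appendix A.5 gives the details.

This derivation explains the quantities in (9). The number $2\bar\rho$ is the conjugate exponent of $\rho$, and $\eta_v$ can be taken to be the fraction of the optimal penalty contributed by the group $D(v)$. Moreover, the proof that (2) equals (8) uses neither $\rho\le2$ nor the graph structure. It holds for every $\rho\in(1,\infty)$ and arbitrary groups $D(v)$, with $A(w)=\{v:w\in D(v)\}$.

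## 4. Optimality Condition for the Active Set Algorithm

JNR reuse the array $\kappa$ to justify their stopping rule (their Theorem 5, which follows Bach, 2008). We show that $\kappa$ is unnecessary there too. This section plays no part in the proof of Theorem 3.

For $\mathcal W\subseteq\mathcal V$, let

$$
R_{\mathcal W}(\eta,\alpha)=\Big(\sum_{w\in\mathcal W}\zeta_w(\eta)M_w(\alpha)^{\bar\rho}\Big)^{1/\bar\rho},
\qquad
G_{\mathcal W}(\eta,\alpha)=\mathbf 1^\top\alpha-\tfrac12R_{\mathcal W}(\eta,\alpha).
$$

We measure the accuracy of a candidate solution by its duality gap

$$
\operatorname{gap}_{\mathcal W}(\eta,\alpha)=\sup_{\alpha'\in S}G_{\mathcal W}(\eta,\alpha')-\inf_{\eta'\in\Delta}G_{\mathcal W}(\eta',\alpha).
$$

A *source* of $\mathcal W^c$ is a node of $\mathcal W^c$ with no other ancestor in $\mathcal W^c$.

**Theorem 4** *Assume $d_v>0$ for all $v$. Let $\mathcal W$ be a non-empty proper subset of $\mathcal V$ containing the ancestors of all its nodes. Let $\eta\in\Delta$ be supported on $\mathcal W$, let $\alpha\in S$, and suppose $\operatorname{gap}_{\mathcal W}(\eta,\alpha)\le\epsilon_{\mathcal W}\le\epsilon$. Then $\operatorname{gap}_{\mathcal V}(\eta,\alpha)\le\epsilon$ provided that*

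$$
\tau:=\max_{u\in sources(\mathcal W^c)}\ \sum_{w\in D(u)}\frac{M_w(\alpha)}{\big(\sum_{v\in A(w)\cap D(u)}d_v\big)^2}
\ \le\ R_{\mathcal W}(\eta,\alpha)+2(\epsilon-\epsilon_{\mathcal W}). \tag{10}
$$

The proof, in Appendix A.6, bounds $\zeta_w$ by a linear function of $\eta$.

## 5. Summary

The two duals of gHKL$_{\rm MT}$ come from one computation, performed at the exponents $2$ and $\rho$. At exponent $\rho$, the overlapping groups merge without inner weights, and the specialized dual is simply the SVM dual for a weighted $\ell_\rho$-norm. This removes the auxiliary variables $\beta$ and $\kappa$ and the five subsequent min-max interchanges from the original proof, without additional hypotheses.

## Appendix A.

Sections A.1–A.5 contain the whole proof of Theorem 3. Besides Hölder's inequality, they use two textbook facts (Rockafellar, 1970):

- A finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point.
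- A feasible linear program that is bounded below attains its minimum. This is needed only for the existence of minimizers.

### A.1 A Form of Hölder's Inequality

The following identity is Lemma 26 of Micchelli and Pontil (2005), with different parameters. Let $a\in\mathbb R^n_+$, $1\le s\le p<\infty$ and $r=\frac s{p-s}\in(0,\infty]$. Then

$$
\|a\|_s^p=\min_{z\ge0,\ \|z\|_r\le1}\ \sum_i\frac{a_i^p}{z_i}. \tag{11}
$$

**Proof** The case $a=0$ is trivial. If $s=p$, the constraint is $z_i\le1$ and $z=\mathbf 1$ is optimal. Otherwise, take a feasible $z$ for which the sum is finite, so that $z_i=0$ implies $a_i=0$. Hölder's inequality gives

$$
\sum_ia_i^s=\sum_i\Big(\frac{a_i^p}{z_i}\Big)^{s/p}z_i^{s/p}
\le\Big(\sum_i\frac{a_i^p}{z_i}\Big)^{s/p}\Big(\sum_iz_i^r\Big)^{1-s/p}
\le\Big(\sum_i\frac{a_i^p}{z_i}\Big)^{s/p}.
$$

Equality holds at $z_i=(a_i/\|a\|_s)^{p-s}$. ∎

### A.2 Proof of Lemma 1

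**Proof** Let $a_v=d_v(\sum_{w\in D(v)}\|f_w\|^\rho)^{1/\rho}$, so that $\Omega(f)=\|a\|_1$. Apply (11) with $(s,p)=(1,\rho)$ and $z_v=\eta_v^{\rho-1}$. The constraint on $z$ becomes $\eta\in\Delta$, and hence

$$
\Omega(f)^\rho=\min_{\eta\in\Delta}\sum_v\eta_v^{1-\rho}a_v^\rho
=\min_{\eta\in\Delta}\sum_v\sum_{w\in D(v)}d_v^\rho\eta_v^{1-\rho}\|f_w\|^\rho .
$$

Next apply (11) to $a$ with $(s,p)=(1,2)$, and then inside each group with $(s,p)=(\rho,2)$, for which $r=\hat\rho$:

$$
\Omega(f)^2=\min_{\gamma\in\Delta}\sum_v\frac{a_v^2}{\gamma_v}
=\min_{\gamma\in\Delta,\ \lambda\in\Lambda}\sum_v\sum_{w\in D(v)}\frac{d_v^2}{\gamma_v\lambda_{vw}}\|f_w\|^2 .
$$

Since $\sum_v\sum_{w\in D(v)}=\sum_w\sum_{v\in A(w)}$, these are (4) and (5). ∎

### A.3 The Multi-task Feature Map in (3)

This construction is standard (Evgeniou et al., 2005). The second expression in (1) expands to $\sum_t\|f_{tw}\|^2-\|\sum_tf_{tw}\|^2/(T+\mu)$, and $(I+\mathbf 1\mathbf 1^\top/\mu)^{-1}=I-\mathbf 1\mathbf 1^\top/(T+\mu)$. So in both cases the norm comes from the inner product

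$$
\langle f_w,f'_w\rangle=\sum_{t,t'}(B^{-1})_{tt'}\langle f_{tw},f'_{t'w}\rangle .
$$

Set $\Phi_{w,ti}=(B_{t't}\,\phi_w(\mathbf x_{ti}))_{t'=1}^T$. Then $\langle f_w,\Phi_{w,ti}\rangle=\langle f_{tw},\phi_w(\mathbf x_{ti})\rangle$, which gives (3). Taking $f_w=\Phi_{w,t'j}$ shows that the Gram matrix is $H_w$.

### A.4 Proof of Lemma 2

We use the classical perturbation argument for Lagrange duality (Rockafellar, 1970).

**Proof** Write $N(f)=(\sum_wc_w\|f_w\|^p)^{1/p}$. Restrict $f$ to the subspace where $N$ is finite, that is, where $f_w=0$ whenever $c_w=\infty$. On this subspace $N$ is a seminorm. The vector of predictions $\mathbf F=(F_t(\mathbf x_{ti}))_{t,i}$ is linear in $(f,b)$. Hence

$$
h(\theta)=\inf_{f,b}\ \tfrac12N(f)^2+C\,\mathbf 1^\top(\theta-\mathbf{YF})_+
$$

is a convex function of $\theta\in\mathbb R^{mT}$. It is finite because $0\le h(\theta)\le C\|\theta\|_1$, and $h(\mathbf 1)$ is the left side of (6). Substituting $\xi=\theta-\mathbf{YF}$, define

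$$
J(\alpha)=\inf_\theta\big[h(\theta)+\alpha^\top(\mathbf 1-\theta)\big]
=\inf_{f,b,\xi}\big[\tfrac12N(f)^2+C\,\mathbf 1^\top\xi_++\alpha^\top(\mathbf 1-\mathbf{YF}-\xi)\big].
$$

The second expression is the Lagrange dual function for the constraint $\xi=\mathbf 1-\mathbf{YF}$. It is concave, being an infimum of affine functions. The first expression shows that $J(\alpha)\le h(\mathbf 1)$, with equality when $\alpha$ is a subgradient of $h$ at $\mathbf 1$. Therefore $h(\mathbf 1)=\max_\alpha J(\alpha)$.

It remains to compute $J$. Put $u_w=\sum_{t,i}\alpha_{ti}y_{ti}\Phi_{w,ti}$, so that $\|u_w\|^2=M_w(\alpha)$. By (3),

$$
\alpha^\top\mathbf{YF}=\sum_w\langle f_w,u_w\rangle-\sum_tb_t\sum_iy_{ti}\alpha_{ti}.
$$

The terms involving $\xi$ and $b$ thus have infimum $0$ if $\alpha\in S$, and $-\infty$ otherwise. For the terms involving $f$, we claim that

$$
\inf_f\Big[\tfrac12N(f)^2-\sum_w\langle f_w,u_w\rangle\Big]=-\tfrac12U^2,
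\qquad U=\Big(\sum_wc_w^{1-q}\|u_w\|^q\Big)^{1/q}.
$$

If some node has $c_w=0$ and $u_w\ne0$, both sides are $-\infty$. Otherwise, only nodes with $0<c_w<\infty$ and $u_w\ne0$ contribute to $U$ or to $\sum_w\langle f_w,u_w\rangle$. Hölder's inequality bounds the latter sum by $N(f)U$, so the bracket is at least $-\frac12U^2$. For equality, take

$$
f_w=U^{2-q}c_w^{1-q}\|u_w\|^{q-2}u_w
$$

at those nodes and $f_w=0$ elsewhere. This gives $N(f)=U$ and $\sum_w\langle f_w,u_w\rangle=U^2$.

Thus $J(\alpha)=\mathbf 1^\top\alpha-\frac12U^2$ on $S$ and $J=-\infty$ outside $S$, which proves (6). ∎

### A.5 Proof of Theorem 3

**Proof** Substitute (4) into (2). Since two infima commute,

$$
\inf_{f,b}\Big[\tfrac12\Omega(f)^2+L(f,b)\Big]
=\inf_{\eta\in\Delta}\ \inf_{f,b}\Big[\frac12\Big(\sum_w\zeta_w(\eta)^{1-\rho}\|f_w\|^\rho\Big)^{2/\rho}+L(f,b)\Big].
$$

Apply Lemma 2 to the inner problem, with $p=\rho$ and $c_w=\zeta_w(\eta)^{1-\rho}$. Here $q=2\bar\rho$ and $(1-\rho)(1-q)=1$, so $c_w^{1-q}=\zeta_w(\eta)$. The dual of the inner problem is therefore exactly (9), and it is a convex problem. Hence (2) and (8) have the same value.

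Likewise, substitute (5) into (2) and apply Lemma 2 with $p=q=2$ and $c_w=\delta_w(\gamma,\lambda)^{-1}$. This shows that (2) and (7) have the same value.

We finally check that the minima are attained. Projecting each $f_w$ onto the span of the $\Phi_{w,ti}$ preserves $L$ and does not increase $\Omega$, so we may work in finite dimension. Call $f_w$ *penalized* if $d_v>0$ for some $v\in A(w)$. The function $\Omega$ depends only on the penalized blocks and is a norm in them.

With those blocks fixed, minimizing $L$ over $b$ and any other blocks is a feasible linear program bounded below by zero. Its value is attained, and is a finite convex, hence continuous, function of the penalized blocks. Adding $\frac12\Omega^2$ makes this non-negative function coercive, so (2) has a minimizer $(f^*,b^*)$. The weights attaining (4) and (5) at $f^*$ then attain the minima in (8) and (7). ∎

### A.6 Proof of Theorem 4

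**Proof** Fix $\alpha$, and write $M_w=M_w(\alpha)$, $q=2\bar\rho$ and $R^*_{\mathcal W}=\sup_{\eta'\in\Delta}R_{\mathcal W}(\eta',\alpha)$. We first show that

$$
R^*_{\mathcal V}\le\max\{R^*_{\mathcal W},\tau\}. \tag{12}
$$

Take $\eta'\in\Delta$ and let $\sigma=\sum_{v\in\mathcal W}\eta'_v$. For $w\in\mathcal W$, the function $\zeta_w$ depends only on the coordinates in $\mathcal W$ and is homogeneous of degree one. Hence

$$
\sum_{w\in\mathcal W}\zeta_w(\eta')M_w^{\bar\rho}\le\sigma(R^*_{\mathcal W})^{\bar\rho}.
$$

For $w\notin\mathcal W$, let $s_w=\sum_{v\in A(w)\setminus\mathcal W}d_v$. If $\zeta_w(\eta')>0$, apply Hölder's inequality to the products $d_v=(d_v(\eta'_v)^{-1/q})\cdot(\eta'_v)^{1/q}$ to get

$$
\zeta_w(\eta')\le s_w^{-q}\sum_{v\in A(w)\setminus\mathcal W}\eta'_v .
$$

This bound is trivial if $\zeta_w(\eta')=0$. Since descendants of nodes in $\mathcal W^c$ lie in $\mathcal W^c$,

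$$
\sum_{w\notin\mathcal W}\zeta_w(\eta')M_w^{\bar\rho}
\le\sum_{v\notin\mathcal W}\eta'_v\sum_{w\in D(v)}\Big(\frac{M_w}{s_w^2}\Big)^{\bar\rho}
\le(1-\sigma)\tau^{\bar\rho}.
$$

For the last inequality, choose for each $v$ a source $u$ of $\mathcal W^c$ with $D(v)\subseteq D(u)$, and use $s_w\ge\sum_{v'\in A(w)\cap D(u)}d_{v'}$ together with $\|\cdot\|_{\bar\rho}\le\|\cdot\|_1$. Adding the bounds for $\mathcal W$ and $\mathcal W^c$ proves (12).

Since $\eta$ is supported on $\mathcal W$, we have $\zeta_w(\eta)=0$ for $w\notin\mathcal W$, and so $G_{\mathcal V}(\eta,\cdot)=G_{\mathcal W}(\eta,\cdot)$. By (10) and (12), $R^*_{\mathcal V}\le R^*_{\mathcal W}+2(\epsilon-\epsilon_{\mathcal W})$. Consequently,

$$
\operatorname{gap}_{\mathcal V}(\eta,\alpha)=\operatorname{gap}_{\mathcal W}(\eta,\alpha)+\tfrac12(R^*_{\mathcal V}-R^*_{\mathcal W})\le\epsilon .
$$

∎
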